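# The Bowl Phenomenon for Work and Storage Allocation in Long Tandem Queueing Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Numerical studies going back to 1966 indicate that a tandem line of identical stations should not be designed uniformly: its ends should receive more work and less storage than its interior. This paper proves that such designs outperform uniform ones in all sufficiently long lines with manufacturing blocking. For work, the result holds for every common buffer size and every service time distribution whose tail has a finite positive exponential decay rate, including all phase-type distributions. For storage, it holds for every distribution with finite positive variance, once the storage budget is large enough for the given line. In this large-budget limit, the end buffers of optimal allocations are also shown to be smaller than the mean buffer, on average over line lengths. The proofs show that a small extra burden at the end of a line costs essentially no more than an additional station, and that an additional station costs little because the cycle time is concave in the number of stations. Short lines and monotonicity of the optimal allocation are not covered.**

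***Index Terms*—Bowl phenomenon, buffer allocation, discrete-event systems, resource allocation, tandem queues.**

## I. Introduction

MANY design problems for discrete-event systems ask how a fixed budget should be divided among stations. Cassandras, Dai, and Panayiotou [1] characterized the optimal division for separable convex costs, and showed that it can be found by comparing marginal costs. Their example consists of identical queues in parallel, for which the equal division is optimal. They also point out that separability fails for queues in tandem. This paper addresses the first question that arises in that case: if the stations are identical, is the equal division still optimal?

Consider $N$ single-server stations in series, with $b_i$ waiting places between stations $i$ and $i+1$. The first station always has a job available, and the last can always release one. Elsewhere, a completed job stays on its server until there is room downstream (manufacturing blocking). Job $n$ requires time $w_iX_{i,n}$ at station $i$, where the $X_{i,n}$ are independent and identically distributed (i.i.d.) with mean one. Let $L(\boldsymbol w,\boldsymbol b)$ be the *cycle time*, that is, the reciprocal of the throughput. The two classical allocation problems are

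$$(\boldsymbol{WA})\qquad \min_{\boldsymbol w\ge 0}\ L(\boldsymbol w,[b,\cdots,b])\quad\text{s.t. }\sum_{i=1}^N w_i=N$$

$$(\boldsymbol{SA})\qquad \min_{\boldsymbol b\in\mathbb Z_+^{N-1}} L([1,\cdots,1],\boldsymbol b)\quad\text{s.t. }\sum_{i=1}^{N-1} b_i=K.$$

Hillier and Boling [2], [3] found numerically that the solution of $(\boldsymbol{WA})$ gives more work to the end stations. They called this the *bowl phenomenon*. Hillier, So, and Boling [4] reported the corresponding *storage bowl phenomenon* for $(\boldsymbol{SA})$, in which the end buffers receive less space (see also [5]).

The literature that followed, surveyed in [6], consists mainly of exact solutions for short lines, approximations, and simulations. General results include reversibility [7], convexity and concavity properties [8], [9], rules for ordering given servers [10], and limits for long lines [11]. Convexity and reversibility show that $(\boldsymbol{WA})$ has a solution symmetric about the middle of the line, but they do not exclude the uniform one. The effect of the end rates can be computed in the exactly solvable exclusion process [12], which has exponential times, unit capacities, and a different blocking rule. We know of no earlier proof of either phenomenon for arbitrarily long lines with manufacturing blocking.

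Fix any $a\in(0,1/2)$. We prove the following.

1) Suppose that the service time tail has a finite positive exponential decay rate. For every $b\ge0$ and all sufficiently large $N$, an explicit bowl-shaped allocation of work lowers the cycle time of the balanced line by a fraction of at least $N^{-1-a}/2$ (Theorem 2).

2) Suppose only that the variance is finite and positive. For all $N$ above a threshold that does not depend on the distribution, and all $K$ sufficiently large for that line, an explicit inverted bowl of storage outperforms the equal allocation (Theorem 3).

3) Under the same variance assumption, and in the limit $K\to\infty$, the end buffers of *optimal* allocations are smaller than the mean buffer on average over $N\in(M,2M]$, for every large $M$ (Theorem 4).

These effects are small, and no formula for $L$ is available, so the proofs compare lines instead of evaluating them. First, the cycle time of a uniform line is concave in $N$, and one more station costs at most $N^{-3/2+o(1)}$. Second, burdening an end by a fraction $\epsilon=N^{-a}$ costs essentially no more than one more station. Using that burden to relieve the rest of the line gains order $\epsilon/N$, which is larger.

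Several of the tools come from percolation theory. Concavity follows from a path-crossing argument of the kind used by Alm and Wierman [13]. The rate estimates use concentration and blocks, as in Alexander [14]. The comparison of two perturbations through a local change of the environment follows ideas of Aizenman and Grimmett [15] and van den Berg and Kesten [16]. The main difficulty here is that the critical path rarely visits the end of the line, so the service times near a visit may be far from typical. We deal with this by transferring any atypical gain to the additional station.

Section II represents the cycle time through paths and studies its dependence on $N$. Sections III and IV treat $(\boldsymbol{WA})$ and $(\boldsymbol{SA})$, respectively. Section V lists the questions left open. The longer proofs of lemmas are in the Appendixes.

## II. Characterization of the Cycle Time

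The following assumption is in force throughout.

A1) The $X_{i,n}$ are i.i.d. copies of a nonnegative random variable $X$ with $E[X]=1$.

Regard each waiting place as a station with zero service time. The line then has $Q=N+\sum_i b_i$ positions. Let $S_j(n)$ be the service time of job $n$ at position $j$, and let $D_j(n)$ be the time at which it leaves that position. Starting from an empty line, we have, as in [7],

$$D_j(n)=\max\{D_{j-1}(n)+S_j(n),\ D_{j+1}(n-1)\},\qquad 0\le j\le Q. \tag{1}$$

Here $D_j(0)=0$, the first term is absent for $j=0$, and the second is absent for $j=Q$. The cycle time is $L=\lim_n E[D_Q(n)]/n$.

Place the pair $(j,n)$ at *level* $j$ and *time* $j+2n$. A *path* is a sequence of levels $x(t)\in\{0,\cdots,Q\}$ with $|x(t+1)-x(t)|=1$ and $x(t)\equiv t \pmod 2$. An up-step from $j-1$ to $j$ carries the corresponding service time as its weight, and a down-step has weight zero. Thus, an up-step through station $i$ has weight $w_iX$, with independent copies of $X$ for different stations and times. Let $H_T$ be the largest weight of a path on $[0,T]$.

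*Lemma 2.1:* We have $L=2\lim_{T\to\infty} E[H_T]/T$. Moreover, the following hold.

P1: $L$ is convex and positively homogeneous in $\boldsymbol w$.

P2: Reversing the line does not change $L$.

P3: Deleting an end station does not increase $L$. Appending a station with zero work does not change it.

*Proof:* The limit exists by subadditivity. By (1), $D_Q(n)$ is the largest weight of a path from level $0$ at time $2$ to level $Q$ at time $Q+2n$. Prescribing the end levels affects only $O(Q)$ steps of a path, so it changes the expected maximum by a bounded amount. This proves the formula.

P1 holds because $H_T$ is a maximum of linear functions of $\boldsymbol w$. P2 follows by reversing both time and levels. Deleting a station removes paths. Finally, an excursion into appended levels of zero weight can be replaced, without loss, by a zigzag through the adjacent station. ■

Fix $b\ge0$. Let $L_N\ge1$ be the cycle time of the *balanced line*, which has $N$ stations, all $w_i=1$, and all $b_i=b$. For quantitative estimates we use the following assumption.

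A2) $\lim_{x\to\infty}-x^{-1}\log \text{Prob}\,[X>x]=\gamma$ for some $\gamma\in(0,\infty)$.

It holds for all gamma and phase-type distributions, and in particular for the exponential and Erlang distributions of [2], [3]. The letter $C$ denotes constants that do not depend on $N$ and may change from line to line.

*Lemma 2.2:* Under A2), $L_\infty=\sup_N L_N$ is finite, and $L_\infty-L_N\le CN^{-1/2}(\log N)^{3/2}$ for $N\ge2$.

*Proof:* See Appendix I.

*Theorem 1:* The sequence $L_N$ is nondecreasing and concave. Under A2),

$$L_{N+1}-L_N\le CN^{-3/2}(\log N)^{3/2},\qquad N\ge 2. \tag{2}$$

*Proof:* Monotonicity follows from P3. Let $x$ be a path of the line with stations $1,\cdots,N+1$, and let $y$ be a path of its subline $2,\cdots,N$. The difference $x(t)-y(t)$ is even and changes by at most two per step, so it cannot change sign without vanishing. Therefore, $\min(x,y)$ and $\max(x,y)$ are paths that together use exactly the same steps as $x$ and $y$. The first belongs to the subline $1,\cdots,N$ and the second to the subline $2,\cdots,N+1$. Choosing $x$ and $y$ optimally and applying Lemma 2.1 gives

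$$L_{N+1}+L_{N-1}\le 2L_N.$$

Concavity now yields $L_{N+1}-L_N\le (L_N-L_{\lceil N/2\rceil})/\lfloor N/2\rfloor$, and (2) follows from Lemma 2.2. ■

## III. Allocation of Work

In this section all buffers equal $b$, and we write $L(\boldsymbol w)$. Convexity in $w_1$ bounds the marginal cost of work at the first station, through (2), only when $w_1$ is below one. To improve on the balanced line, we need a bound for $w_1$ above one. The next lemma provides it.

*Lemma 3.1:* Suppose that A2) holds, and fix $a\in(0,1/2)$. For all sufficiently large $N$, the line with $N$ stations satisfies

$$L([1+N^{-a},1,\cdots,1])\le L_{N+1}+N^{-2}. \tag{3}$$

*Proof:* See Appendix I.

*Theorem 2:* Suppose that A2) holds, and fix $b\ge0$ and $a\in(0,1/2)$. There is an $N_0$ such that, for all $N\ge N_0$ and $\epsilon=N^{-a}$, the feasible allocation

$$\hat{\boldsymbol w}=\frac{N}{N+\epsilon}\left[1+\frac\epsilon2,\,1,\cdots,1,\,1+\frac\epsilon2\right]$$

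satisfies

$$L(\hat{\boldsymbol w})\le\left(1-\frac{\epsilon}{2N}\right)L_N. \tag{4}$$

In particular, the balanced line does not solve $(\boldsymbol{WA})$. On the other hand, every feasible $\boldsymbol w$ satisfies $L(\boldsymbol w)\ge(1-CN^{-1/3}(\log N)^{3/2})L_N$.

*Proof:* By P2, (3) also holds when the extra work is at the last station. Average the two allocations and rescale. By P1,

$$L(\hat{\boldsymbol w})\le \frac N{N+\epsilon}\,(L_{N+1}+N^{-2}).$$

Since $a<1/2$, (2) shows that $L_{N+1}+N^{-2}=L_N(1+o(\epsilon/N))$. This proves (4).

For the lower bound, append $m-1$ stations with zero work at each end of the line. Consider the $N+m-1$ sublines of $m$ consecutive stations. By P3, each has cycle time at most $L(\boldsymbol w)$. The average of their work vectors has all entries equal to $N/(N+m-1)$. Hence P1 gives $L(\boldsymbol w)\ge L_mN/(N+m-1)$. Take $m=\lceil N^{2/3}\rceil$ and apply Lemma 2.2. ■

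*Remark:* By convexity, every allocation strictly between the balanced one and $\hat{\boldsymbol w}$ is also an improvement. Thus, arbitrarily small transfers of work from the interior to the ends raise the throughput.

## IV. Allocation of Storage

In this section all $w_i=1$, and we write $L(\boldsymbol b)$. The quantity $L(\boldsymbol b)-1$ is the time lost per job to blocking and starvation. We replace A2) by a weaker assumption.

A3) The variance $\sigma^2$ of $X$ is finite and positive.

### A. Properties of the Large-Budget Limit

Brownian models of tandem lines are classical [17], [18]. We use the following version.

Attach independent standard Brownian motions $W_1,\cdots,W_N$ to *rows* $1,\cdots,N$. A *route* on $[0,T]$ with $j$ *moves* consists of rows $i_0,\cdots,i_j$, with consecutive rows adjacent, and times $0=t_0\le\cdots\le t_{j+1}=T$. Its *noise* is

$$\sum_{l=0}^j\,[W_{i_l}(t_{l+1})-W_{i_l}(t_l)].$$

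Given $\boldsymbol c\in(0,\infty)^{N-1}$, each move from row $i$ to row $i+1$ costs $c_i$, and downward moves are free. The *weight* of a route is its noise minus its cost.

If all the $W_i$ oscillate by at most $\omega$ on intervals of length $\eta$, then

$$|\text{noise}|\le (j+1+T/\eta)\,\omega. \tag{5}$$

The cost is at least $(j-N)\min_i c_i/2$. Hence nearly optimal routes have a bounded number of moves, uniformly over equicontinuous families of sample paths. It follows that the largest weight is attained, and that it is continuous in the sample paths for the uniform norm. It is integrable by (12) in Appendix II.

Let $\Lambda(\boldsymbol c)$ be the limit of the expected largest weight divided by $T$, which exists by subadditivity. Prescribing the first and last rows does not affect it. The function $\Lambda$ is convex and nonincreasing, and deleting an end row does not increase it. It is invariant under reversal, because the numbers of upward and downward moves between two rows differ by at most one. Brownian scaling gives

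$$\Lambda(s\boldsymbol c)=\Lambda(\boldsymbol c)/s,\qquad s>0. \tag{6}$$

*Lemma 4.1:* Suppose that A3) holds and $N$ is fixed. If $\boldsymbol b/K\to\boldsymbol c\in(0,\infty)^{N-1}$ as $K\to\infty$, then $K(L(\boldsymbol b)-1)\to\sigma^2\Lambda(\boldsymbol c)$.

*Proof:* See Appendix II.

Two exponential stations form a symmetric birth–death chain on $b+3$ states, with $L=1+1/(b+2)$. Thus $\Lambda(c)=1/c$ for two rows, and in general

$$\Lambda(\boldsymbol c)\ge 1/\min_i c_i. \tag{7}$$

Let $\Lambda_N$ denote $\Lambda([1,\cdots,1])$ for $N$ rows. By Theorem 1 and Lemma 4.1, this sequence is nondecreasing and concave.

*Lemma 4.2:* The limit $\Lambda_\infty=\sup_N\Lambda_N$ is finite, and $\Lambda_\infty-\Lambda_N\le C(\log N/N)^{1/2}$ for $N\ge2$.

*Proof:* See Appendix II.

As in Theorem 1, concavity then gives

$$\Lambda_{N+1}-\Lambda_N\le CN^{-3/2}(\log N)^{1/2}. \tag{8}$$

The counterpart of Lemma 3.1 allows unequal buffers. This will let us apply it to optimal allocations.

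*Lemma 4.3:* Fix $a>0$. For all sufficiently large $N$, the following holds. If $c_0,\cdots,c_{N-1}\ge1$ and $c_0\le(\log N)^{1/4}$, then

$$\Lambda([c_1-N^{-a},c_2,\cdots,c_{N-1}])\le\Lambda([c_0,c_1,\cdots,c_{N-1}])+N^{-2}.$$

*Proof:* See Appendix II.

### B. The Storage Bowl

*Theorem 3:* Fix $a\in(0,1/2)$. There is an $N_0$, depending only on $a$, such that the following holds for every $N\ge N_0$ and every distribution satisfying A3). Put $\epsilon=N^{-a}$. For each $K$, let $\bar{\boldsymbol b}$ and $\hat{\boldsymbol b}$ be feasible for $(\boldsymbol{SA})$, with

$$\frac{\bar{\boldsymbol b}}K\to\frac{[1,\cdots,1]}{N-1},\qquad \frac{\hat{\boldsymbol b}}K\to\frac{[1-\epsilon/2,\,1,\cdots,1,\,1-\epsilon/2]}{N-1-\epsilon}.$$

Then

$$\lim_{K\to\infty}\frac{L(\hat{\boldsymbol b})-1}{L(\bar{\boldsymbol b})-1}\le1-\frac{\epsilon}{2N}.$$

In particular, $\bar{\boldsymbol b}$ does not solve $(\boldsymbol{SA})$ for any sufficiently large $K$.

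*Proof:* Let $\hat{\boldsymbol c}=[1-\epsilon/2,1,\cdots,1,1-\epsilon/2]$. Lemma 4.3, reversal, and convexity give $\Lambda(\hat{\boldsymbol c})\le\Lambda_{N+1}+N^{-2}$. By (7) and (8), the right side is $\Lambda_N(1+o(\epsilon/N))$. By Lemma 4.1 and (6), the limit in the statement equals

$$\left(1-\frac\epsilon{N-1}\right)\frac{\Lambda(\hat{\boldsymbol c})}{\Lambda_N},$$

which is at most $1-\epsilon/(2N)$ for large $N$. ■

We turn to the optimal allocations themselves. Let $\mathcal S^*(N,K)$ be the set of solutions of $(\boldsymbol{SA})$, and define

$$\theta_N=\limsup_{K\to\infty}\ \max_{\boldsymbol b\in\mathcal S^*(N,K)}\ \frac{\max\{b_1,b_{N-1}\}}{K/(N-1)}.$$

If $\theta_N<1$, then for all large $K$ both end buffers of every optimal allocation are smaller than the mean buffer.

*Theorem 4:* Fix $a\in(0,1/2)$. There is an $M_0$, depending only on $a$, such that under A3)

$$\frac1M\sum_{N=M+1}^{2M}\theta_N\le1-M^{-a}\qquad\text{for all }M\ge M_0.$$

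*Proof:* For $N$ rows, define $B_N=\min\{\sum_ic_i:\Lambda(\boldsymbol c)\le1\}$. By (7), every feasible $\boldsymbol c$ has all $c_i\ge1$, so the minimum is attained. By (6), $B_N$ is also the minimum of $\Lambda(\boldsymbol c)\sum_ic_i$. Let $e_N$ be the largest first coordinate of a minimizer.

We first relate $\theta_N$ to $e_N$. By Lemma 4.1, optimal allocations satisfy $K(L(\boldsymbol b)-1)\le\sigma^2B_N+o(1)$. Let $\boldsymbol c$ be a limit point of $\boldsymbol b/K$ along such allocations. No $c_i$ can vanish. Otherwise, we could keep only stations $i$ and $i+1$ and enlarge their buffer to $\lceil\delta K\rceil$, neither of which increases the cycle time. This would give $B_N\ge1/\delta$ for every $\delta>0$.

Lemma 4.1 therefore applies and shows that $\boldsymbol c$ is proportional to a minimizer. Using reversal for the last buffer, we obtain

$$\theta_N\le e_N(N-1)/B_N. \tag{9}$$

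Next we estimate $B_N$. The uniform vector gives $B_N\le(N-1)\Lambda_\infty$. Conversely, take a minimizer and average the cost vectors of its $N-m+1$ sublines of $m$ rows. The average satisfies $\Lambda\le1$, and each of its coordinates is at most $B_N/(N-m+1)$. Hence $B_N\ge(N-m+1)\Lambda_m$. With $m=\lceil N^{2/3}\rceil$, Lemma 4.2 yields

$$\Lambda_\infty-N^{-1/3+o(1)}\le B_N/(N-1)\le\Lambda_\infty. \tag{10}$$

Put $d_N=B_N-B_{N-1}$. Deleting the first row of a minimizer shows that $d_N\ge e_N\ge1$. By (10),

$$\sum_{N=M+1}^{2M}d_N\le M\Lambda_\infty+M^{2/3+o(1)}.$$

Thus $e_N\le(\log M)^{1/4}$ for all but $o(M)$ values of $N$ in $(M,2M]$. For each of these values, apply Lemma 4.3, with $N-1$ in place of $N$ and $a/2$ in place of $a$, to a minimizer whose first coordinate is $e_N$. This gives

$$B_{N-1}\le(1+M^{-2})\,(B_N-e_N-(2M)^{-a/2}),$$

and so $e_N\le d_N-(2M)^{-a/2}+C/M$. Using $e_N\le d_N$ for the remaining values, we get

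$$\frac1M\sum_{N=M+1}^{2M}e_N\le\Lambda_\infty-(1-o(1))(2M)^{-a/2},$$

because $a/2<1/3$. Together with (9) and (10), this proves the theorem. ■

## V. Conclusions and Future Work

In long tandem lines of identical stations, uniform allocations are outperformed by bowl-shaped ones. For work, this was proved for every common buffer size under an exponential tail condition. For storage, it was proved for large budgets under a variance condition. In these regimes, the equal division that is optimal for the parallel queues of [1] is not optimal for queues in tandem.

The results do not settle the bowl conjectures in full. We have not computed the length thresholds, and the method does not cover short lines. We have not shown that an optimal allocation varies monotonically from the ends to the middle. For storage, the case of a fixed budget per buffer as $N\to\infty$ remains open.

Finally, Theorem 4 is an average over lengths. Its proof would give $\theta_N<1$ for every large $N$ if one could show that $B_N-B_{N-1}\le\Lambda_\infty+N^{-\delta}$ for some $\delta>0$ and all large $N$.

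## Appendix I: Proofs of Lemmas in Sections II and III

Put $k=b+1$. In the balanced line, station $i$ is the step from level $(i-1)k$ to level $(i-1)k+1$. Constants may depend on $k$, $a$, and the distribution of $X$. The standard inequalities used in both Appendixes (bounded differences, Efron–Stein, Dudley, Gaussian concentration, and Harris) can be found in [19].

*Proof of Lemma 2.2:* Extend the line to all integer levels. Let $T$ be a large multiple of $2k$, and put $T'=T+4k$. For $z\in2k\mathbb Z$ with $|z|\le T'$, let $g(z)$ be the expected largest weight of a path of $T'$ steps from $0$ to $z$. Choose $\lambda$ to minimize $\max_z\{g(z)-\lambda z\}$, and call the minimum $\mu$. By optimality of $\lambda$, the maximum is attained at some $z_-\le0$ and at some $z_+\ge0$.

*Lower bound.* Concatenate optimal blocks of $T'$ steps, starting at level $0$. Use displacement $z_+$ when the current level is nonpositive, and $z_-$ otherwise. The resulting path stays in $[-2T',2T']$, and $n$ blocks have expected weight $n\mu+O(1)$. Therefore

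$$L_N\ge2\mu/T'\qquad\text{whenever }(N-1)k\ge4T'. \tag{11}$$

*Upper bound.* Fix a line of any length $M$, and divide a path of $nT$ steps into $n$ blocks. There are $O((T+1)^n)$ possible sequences of block endpoints. Let $G$ be the largest weight of a block from level $x$ to level $y$ in the infinite line. Round $x$ and $y$, by a fixed rule, to nearest multiples $x'$ and $y'$ of $2k$. Adding $2k$ steps at each end of the block shows that

$$E[G]\le g(y'-x')\le\mu+\lambda(y'-x').$$

Along any sequence of endpoints, these means sum to at most $n\mu+O(1)$.

Let $s=\gamma/2$, and choose $\tau=C\log T$ so that $E[e^{s(X-\tau)^+}]\le1+T^{-2}$. Then $G\le G'+R$, where $G'$ uses the weights $\min\{X,\tau\}$, and $R$ is the sum of $(X-\tau)^+$ over the at most $T^2$ reachable station steps. Changing all the weights at one time changes $G'$ by at most $\tau$. Hence

$$E[e^{u(G'-E[G'])}]\le e^{u^2T\tau^2/8}\quad\text{for all }u,\qquad E[e^{sR}]\le e.$$

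For a fixed sequence of endpoints, the blocks are independent. Bound the maximum over sequences by exponential moments, separately for the terms $G'-E[G']$ and for the terms $R$. Letting $n\to\infty$ gives

$$L_M\le\frac{2\mu}{T}+CT^{-1/2}(\log T)^{3/2}$$

uniformly in $M$. Thus $L_\infty<\infty$. By (11), $2\mu/T-2\mu/T'\le4kL_\infty/T$. Taking the largest $T$ allowed in (11) completes the proof. ■

*Proof of Lemma 3.1:* Put $\epsilon=N^{-a}$. Add a station $0$, which is the step from level $-k$ to level $-k+1$. Give its steps the weights $X-1$, and give the steps of station $1$ the weights $(1+\epsilon)X$. In this auxiliary line, let $\pi$ be an optimal path on $[0,T]$, chosen by a fixed rule, and let $H$ be its weight.

Let $U$ be the number of up-steps of $\pi$ through station $0$. Let $V$ be the sum of the variables $X$ over its up-steps through station $1$. The optimum of the line on the left of (3) is at most $H$. In the balanced line with stations $0,\cdots,N$, the path $\pi$ has weight $H+U-\epsilon V$. By Lemma 2.1, it suffices to show that

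$$\epsilon E[V]\le E[U]+TN^{-3}+O(1)\qquad\text{as }T\to\infty.$$

Put $\delta=a/(k+3)$ and $J=\lceil N^\delta\rceil$. Let $u_s$ be the probability that $\pi$ starts an up-step through station $0$ at time $s$. We bound $\text{Prob}\,[\pi(t)=0]$ for even $t$, omitting the $O(1)$ times too close to $0$ or $T$ for the constructions below.

*Step 1: Long descents are rare.* Suppose that $\pi(t)=0$ and that $\pi$ has fewer than $k$ up-steps in $[t-J,t]$. Then $\pi(t-J)$ takes one of $k$ values, all larger than $J-2k$.

Fix an integer $m$ with $\delta(m/8-k)\ge5$. Let $t'$ be the time at which $\pi$ completes its $m$th up-step after $t-J$. Since levels are at least $-k$, we have $t<t'\le t+2m+k$. Also, $\pi(t')\le m$.

There are at most $CJ^k$ possible pieces of $\pi$ on $[t-J,t']$. The weight of each is at most twice a sum of $m$ independent copies of $X$. Apply Markov's inequality to the exponential moment of order $\gamma/2$. The probability that some such piece has weight at least $m\log J/(2\gamma)$ is at most $CJ^{k-m/8}\le CN^{-5}$.

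We construct a competing piece. Divide the levels in $(m,J-2k]$ into $m$ consecutive bands of nearly equal size. Start at $\pi(t-J)$ and descend, making exactly one up-step in each band, through the station that offers the largest weight there. Then descend to $\pi(t')$. This piece has the same end levels and the same number of up-steps as the piece of $\pi$, so it also ends at time $t'$.

For a given starting level, each band offers at least $J/C$ independent weights, and the steps on offer do not depend on the choices in earlier bands. By A2), each weight exceeds $\log J/(2\gamma)$ with probability at least $J^{-1/2-o(1)}$. The competing piece therefore has weight above $m\log J/(2\gamma)$, except with probability $Ce^{-J^{1/3}}$. Since $\pi$ is optimal, the event supposed at the start of this step has probability at most $CN^{-5}$.

*Step 2: Transferring weight to station 0.* Suppose that $\pi(t)=0$, that its last $k$ up-steps before $t$ lie in $[t-J,t]$, and that none of them passes through station $0$. The set $Z$ of these steps is determined by their times, so it has at most $J^k$ possible values. Fix one of them, and call the corresponding event $A_Z$.

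Let $s$ be the starting time of the first step in $Z$. On $A_Z$, we have $\pi(s)=t-s-2k$. From that point, a path can instead descend to level $-k$, which it reaches at time $t-k$, and then ascend to level $0$ at time $t$. This detour collects exactly one weight, namely $X_e-1$, where $e$ is the step through station $0$ at time $t-k$.

Define the following quantities:

- $F$ is the best weight up to level $t-s-2k$ at time $s$, plus the best weight onward from level $0$ at time $t$.
- $S_Z$ is the total weight of the steps in $Z$.
- $H^0$ is the best weight of a path avoiding $e$, when the weights in $Z$ are replaced by zero.
- $Y=H^0-F$.

The variables $Y$, $S_Z$, and $X_e$ are independent. On $A_Z$, we have $H^0\le H=F+S_Z$. Hence

$$\text{Prob}\,[A_Z]\le\text{Prob}\,[S_Z\ge Y].$$

Every path avoiding $e$ has weight at most $H^0+S_Z$. Thus $\pi$ uses $e$ whenever $X_e-1>Y+S_Z$. Since $E[S_Z]\le2k$, we have $S_Z\le4k$ with probability at least $1/2$. Therefore

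$$u_{t-k}\ge\tfrac12\,\text{Prob}\,[X_e>Y+4k+1].$$

It remains to compare the two tails. For every $\beta\in(0,\gamma)$ and all $y\ge0$, A2) gives

$$\text{Prob}\,[S_Z\ge y]\le C_\beta e^{-(\gamma-\beta)y/(1+\epsilon)},\qquad \text{Prob}\,[X>y+4k+1]\ge C_\beta^{-1}e^{-(\gamma+\beta)y}.$$

Choose $C'$ so that the first probability is at most $N^{-6}$ for $y\ge C'\log N$. Then choose $\beta$ with $2\beta C'<\delta$. For large $N$ and all real $y$, we obtain

$$\text{Prob}\,[S_Z\ge y]\le N^\delta\,\text{Prob}\,[X>y+4k+1]+N^{-6}.$$

Conditioning on $Y$ yields $\text{Prob}\,[A_Z]\le2N^\delta u_{t-k}+N^{-6}$.

*Step 3: Summation.* If $\pi(t)=0$, then the event of Step 1 occurs, or some $A_Z$ occurs, or $\pi$ has an up-step through station $0$ in $[t-J,t]$. Hence

$$\text{Prob}\,[\pi(t)=0]\le\sum_{s=t-J}^{t-1}u_s+2J^kN^\delta u_{t-k}+CN^{-5}.$$

Every up-step through station $1$ starts at level $0$. Choose $\tau=C\log N$ with $E[(X-\tau)^+]\le N^{-5}$. Summing over $t$ gives

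$$\begin{aligned}E[V]&\le\tau\sum_t\text{Prob}\,[\pi(t)=0]+TN^{-5}\\&\le CN^{(k+1)\delta}(\log N)\,E[U]+TN^{-4}+O(1).\end{aligned}$$

Since $(k+1)\delta<a$, the required bound follows for large $N$. ■

## Appendix II: Proofs of Lemmas in Section IV

We begin with an estimate that will be used repeatedly. Let $I$ be an interval of length $\ell$, and let $j\ge1$. Define $\Xi(I,x,j)$ as the largest absolute noise of a route on a subinterval of $I$ that has at most $j$ moves and starts within distance $j$ of row $x$. There is an absolute constant $C_0$ such that, for $y\ge0$,

$$E[\Xi]\le C_0\sqrt{j\ell},\qquad \text{Prob}\,[\Xi>C_0\sqrt{j\ell}+y]\le e^{-y^2/(2\ell)}. \tag{12}$$

To see this, note that there are at most $e^{Cj}$ sequences of rows. Round the at most $j+2$ times of a route to a grid of mesh $\ell/n$. This leaves at most $\binom{n+j+2}{j+2}$ choices of times, and it changes the noise by a variable of variance at most $2(j+2)\ell/n$. Thus, for $0<\rho\le1$, the noises have an $L^2$-net of radius $\rho\sqrt\ell$ whose cardinality has logarithm at most $Cj\log(2/\rho)$. Dudley's bound gives the first inequality in (12). The second is Gaussian concentration, since each noise has variance at most $\ell$.

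*Proof of Lemma 4.1:* Let $H_n^\circ$ be the largest weight of a path of $2n$ steps from level $0$ to level $0$. Superadditivity gives $E[H_n^\circ]\le nL$. Subadditivity gives $E[H_{2n}]\ge nL$, and every path of $2n$ steps extends to one of $2(n+Q+1)$ steps from $0$ to $0$. Since $L\le N$,

$$0\le nL-E[H_n^\circ]\le(Q+1)N=O(K). \tag{13}$$

Consider a maximal piece of a path inside one buffer. If it returns to the side where it entered, replace it by a zigzag through the adjacent station. Otherwise, replace it by such a zigzag followed by a straight traversal. Neither replacement loses weight. We may therefore restrict attention to paths that alternate between zigzags at stations and straight traversals.

A path from $0$ to $0$ of $2n$ steps has $n$ up-steps. Its weight minus $n$ is thus the sum of $X-1$ over its station steps, minus $b_i$ for each upward traversal of buffer $i$.

Fix $\tau>0$ and take $n=\lfloor\tau K^2\rfloor$. Divide time by $2K^2$ and weight by $K$. By Donsker's theorem and the Skorokhod representation, we may assume that the centered partial sums at station $i$ converge uniformly to $\sigma W_i$. Each traversal takes rescaled time $O(1/K)$, and an upward traversal has rescaled cost tending to $c_i$.

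The argument for (5) bounds the number of traversals of an optimal path uniformly in $K$. Along subsequences, optimal paths therefore converge to routes, together with their weights. Conversely, every route from row $1$ to row $1$ is a limit of such paths. Hence $(H_n^\circ-n)/K$ converges in distribution to the largest weight of a route on $[0,\tau]$ from row $1$ to row $1$, with the noise multiplied by $\sigma$.

By the Efron–Stein inequality, $\text{Var}(H_n^\circ)\le Nn\sigma^2$. The rescaled variances are thus bounded, so the means also converge. Divide (13) by $\tau K$, let $K\to\infty$, and then let $\tau\to\infty$. This gives

$$K(L-1)\to\sigma\Lambda(\boldsymbol c/\sigma)=\sigma^2\Lambda(\boldsymbol c).\qquad■$$

*Proof of Lemma 4.2:* Charging $1/2$ for each move in either direction does not change $\Lambda_N$. Use this convention, and extend the rows to all integers. Fix a large $T$, and put $j_*=\lceil16C_0^2T\rceil$. For each $z$, consider the expected largest weight of a route on $[0,T]$ from $0$ to $z$ with at most $j_*$ moves. Let $g\ge0$ be the maximum of this quantity over $|z|\le j_*$.

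By reflection, the return trip from $z$ to $0$ has the same expected weight. Alternating the two trips shows that $\Lambda_N\ge g/T$ whenever $N\ge3j_*+1$.

For an upper bound in a line of $M$ rows, split a route into $n$ blocks of duration $T$. Classify each block by its displacement, and also by its number of moves $j$ if $j>j_*$. The largest weight in a class has mean at most $g$ in the first case. In the second case, (12) bounds the mean by $C_0\sqrt{jT}-j/2\le-j/4$. In both cases it is sub-Gaussian with variance parameter $T$.

Blocks with prescribed classes are independent. For $s>0$, the overall optimum $H$ therefore satisfies

$$E[e^{sH}]\le M\left[e^{s^2T/2}\Big((2j_*+1)e^{sg}+\sum_{j>j_*}(2j+1)e^{-sj/4}\Big)\right]^n.$$

Taking $s=(\log T/T)^{1/2}$ gives $\Lambda_M\le g/T+C(\log T/T)^{1/2}$, uniformly in $M$. Choose $T$ proportional to $N$ to complete the proof. ■

*Proof of Lemma 4.3:* Put $\epsilon=N^{-a}$, and assume that $\epsilon\le1/2$. Number the rows $0,\cdots,N$. Form an auxiliary line by lowering $c_1$ to $c_1-\epsilon$ and charging one unit per unit of time spent in row $0$. Every upward move then costs at least $1/2$.

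Let $\pi$ be an optimal route on $[0,T]$ from row $N$ to row $N$, selected measurably, and let $H$ be its weight. Let $U$ be its time in row $0$, and let $V$ be its number of moves from row $1$ to row $2$. The optimum without row $0$ is at most $H$. In the unmodified line, $\pi$ has weight $H+U-\epsilon V$. It therefore suffices to prove that

$$E[V]\le N^{o(1)}E[U]+CTN^{-3}+O(1)\qquad\text{as }T\to\infty, \tag{14}$$

where the factor $N^{o(1)}$ and the constant $C$ are uniform in the costs. Times within a bounded distance of $0$ or $T$ contribute only to the $O(1)$ term.

*Step 1: Dips are not short.* For $i\in\{1,2\}$, a *dip below $i$* is a piece of $\pi$ from a move $i\to i-1$ to the next move $i-1\to i$. Suppose that, within some time window, each of $W_0,W_1,W_2$ oscillates by at most $1/8$ on every interval of length $\eta$.

Then no dip inside the window is shorter than $\eta$. Indeed, replacing a shorter dip below $1$ by a stay in row $1$ loses at most $1/4$ in noise and saves at least $c_0$. A shorter dip below $2$ must therefore stay in row $1$, and it can be removed in the same way.

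For a window of bounded length and $\eta\le1$, the oscillation condition fails with probability at most $C\eta^{-1}e^{-1/(C\eta)}$. Consequently, the number of moves $1\to2$ in a unit interval has a uniformly bounded second moment.

Now fix $\eta=1/(C\log N)$, with $C$ chosen so that the failure probability is at most $N^{-6}$. Let $p(t)$ be the probability that $\pi$ visits row $0$ during $[t-1,t+1]$. When the condition holds on $[t-2,t+2]$, such a visit forces at least $\eta$ time in row $0$ within that window. Hence

$$\int p(t)\,dt\le 4\eta^{-1}E[U]+TN^{-6}+O(1). \tag{15}$$

Likewise, each move $1\to2$ ends a dip below $2$. Using the Cauchy–Schwarz inequality on the windows where the condition fails, we obtain

$$E[V]\le C\eta^{-1}\Big(E[U]+\int\text{Prob}\,[\pi(t)=1]\,dt\Big)+CTN^{-3}+O(1). \tag{16}$$

*Step 2: A visit to row 1 is confined on one side.* Put $r=\lceil C_1\sqrt{\log N}\rceil$. Suppose that $\pi(t)=1$ and that $\pi$ visits row $r+1$ both during $[t-1,t]$ and during $[t,t+1]$. Then $\pi$ contains an excursion from row $r+1$ back to itself, within $[t-1,t+1]$, with $j\ge2r$ moves. This excursion costs at least $j/4$.

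The excursion is at least as good as staying in row $r+1$, so $\Xi([t-1,t+1],r+1,j)\ge j/8$. By (12), the probability that this holds for some $j\ge2r$ is at most $Ce^{-r^2/C}$. Choose $C_1$ so that this bound is at most $N^{-6}$.

Outside this event, if $\pi(t)=1$ and $\pi$ avoids row $0$ during $[t-1,t+1]$, then the following event occurs for $I=[t-1,t]$ or for $I=[t,t+1]$:

$$A_I=\{\text{the piece of }\pi\text{ on }I\text{ stays in rows }1,\cdots,r\text{ and visits row }1\}.$$

*Step 3: Comparison with row 0.* Fix such an interval $I$. Let $h(x)$ be the best weight up to row $x$ at the start of $I$, and let $h'(x)$ be the best weight onward from row $x$ at the end of $I$. Let $H^-$ be the best weight of a route that avoids row $0$ in the interior of $I$. Put

$$Y=H^--h(0)-h'(0).$$

The increment $\zeta$ of $W_0$ over $I$ is standard normal and independent of $Y$. Staying in row $0$ throughout $I$ achieves the weight $h(0)+h'(0)+\zeta-1$. Therefore

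$$p(t)\ge\text{Prob}\,[\zeta>Y+1]. \tag{17}$$

On $A_I$, suppose that the piece of $\pi$ runs from row $x_0$ to row $x_1$ and has $j$ moves. Downward moves are free, so $h(x_0)\le h(0)$. Also, $h'(x_1)-h'(0)$ is at most $c_0$ plus the cost of climbing from row $1$ to row $x_1$. The piece itself pays for such a climb, because it visits row $1$. It has at least $(j-r)/2$ upward moves in all, so its remaining cost is at least $(j-3r)^+/4$. Since $H^-=H$ on $A_I$, this event implies

$$Y\le G,\qquad G=c_0+\sup\{\text{noise}-(j-3r)^+/4\}.$$

Here the supremum is over all routes on $I$ in rows $1,\cdots,r$, with $j$ denoting the number of moves.

Put $m=c_0+C_0\sqrt{6r}$, so that $m\le C(\log N)^{1/4}$. Apply (12) once to the routes with at most $6r$ moves, and then separately for each $j>6r$, where the penalty is at least $j/8$. For large $N$, this gives

$$\text{Prob}\,[G>m+y]\le Ce^{-y^2/2},\qquad y\ge0. \tag{18}$$

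Condition on all Brownian increments outside $I$; the variable $G$ does not depend on them. Both $Y$ and $G$ are nondecreasing functions of the increments inside $I$. By (5), they are also continuous in the sample paths. Apply Harris' inequality to piecewise linear approximations of the Brownian motions and pass to the limit. After removing the conditioning, we have

$$\text{Prob}\,[Y\le u,\ G>v]\le\text{Prob}\,[Y\le u]\ \text{Prob}\,[G>v]\qquad\text{for all }u,v.$$

Let $y_*=\lceil4\sqrt{\log N}\rceil$. Splitting according to the value of $Y$ and using (18), we obtain

$$\text{Prob}\,[A_I]\le\text{Prob}\,[Y\le m]+C\sum_{y=0}^{y_*-1}\text{Prob}\,[Y\le m+y+1]\,e^{-y^2/2}+CN^{-8}.$$

On the other hand, (17) gives, for each $y\ge0$,

$$p(t)\ge C^{-1}\,\text{Prob}\,[Y\le m+y+1]\,e^{-(m+y+3)^2/2}.$$

For $y\le y_*$, we have $(m+y+3)^2-y^2\le C(\log N)^{3/4}$. Combining these bounds with Step 2 yields

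$$\text{Prob}\,[\pi(t)=1]\le e^{C(\log N)^{3/4}}\,p(t)+CN^{-6}.$$

Substituting this and (15) into (16) proves (14). ■
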